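# A Spectral Proof of the Law of Large Numbers for the Recursive Mean of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karcher expectation of a random symmetric positive definite (SPD) matrix can be estimated by moving a running estimate part of the way towards each new sample. Cheng, Salehian and Vemuri showed that, for i.i.d. samples from a symmetric distribution of finite variance $u^2$, this estimator is unbiased and has variance at most $u^2/k$ after $k$ samples. Their proof, like Sturm's proof of the same mean square bound, rests on the comparison geometry of non-positively curved spaces. This note gives a proof from the spectral theorem and one scalar inequality. It has three parts: (i) a trace inequality for matrix logarithms, proved by expanding in two eigenbases; (ii) a derivation of both the variance bound and unbiasedness from that inequality; (iii) an extension of the mean square bound, by the same inequality, to non-symmetric distributions of finite variance. No matrix function is differentiated, and no result on curvature or shortest paths is used.

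## 1 Introduction

Averages of SPD matrices are needed throughout diffusion tensor imaging. On the space $P_n$ of $n\times n$ SPD matrices, the Karcher expectation [2] of a random matrix $X$ is the point $\mu$ that minimizes the expected squared Riemannian distance to $X$. Its recursive estimator, also called the inductive mean, absorbs the $k$-th sample by moving a fraction $1/k$ of the way towards it.

In [1], Cheng, Salehian and Vemuri proved that for symmetric distributions of finite variance $u^2$, this estimator is unbiased, has variance at most $u^2/k$, and hence converges in probability. Earlier, Sturm [3, Theorem 4.7 and its proof] had obtained the mean square bound $u^2/k$ in every Hadamard space, without symmetry. In [4], convergence on $P_n$ was also treated without symmetry. Recent extensions cover integrable samples [5] and positive upper curvature bounds [6]. Sturm's argument is the simplest earlier proof of the bound known to us.

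The proofs in [1] and [3] start from the comparison inequalities of a Hadamard space. For matrices, most of the work lies in showing that $P_n$ satisfies them. Here we replace that work with one trace inequality, which says that removing a factor $C$ from a matrix lowers its logarithm, in the direction $\operatorname{Log}C$, at least as much as in the commuting case. The contributions are: (i) a short spectral proof of this inequality; (ii) a derivation from it of the full law of large numbers of [1]; (iii) a derivation from it of Sturm's mean square bound on $P_n$. These statements are known, and only the proof is offered as new. The sources of its ideas are given in Section 3.2.

Section 2 contains the complete argument. Section 3 compares it with earlier work, and Section 4 concludes.

## 2 Methods

### 2.1 The Recursive Estimator

For real symmetric matrices, write $\langle U,V\rangle=\operatorname{tr}(UV)$ and $\|U\|^2=\langle U,U\rangle$. Powers and logarithms of a diagonalizable matrix with positive eigenvalues are taken on the eigenvalues, so they commute with similarities. For $C,X\in P_n$, put

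$$L(C,X)=\operatorname{Log}(C^{-1/2}XC^{-1/2})=C^{1/2}\operatorname{Log}(C^{-1}X)\,C^{-1/2},\qquad \operatorname{dist}(C,X)=\|L(C,X)\|. \tag{1}$$

This is the distance used in [1]. Its square is the sum of the squared logarithms of the eigenvalues of $C^{-1}X$. It is therefore symmetric in its arguments and invariant under the congruences $X\mapsto gXg^t$, $g\in GL(n)$.

Let $\mathbb E$ denote ordinary expectation. A *Karcher expectation* of a random $X\in P_n$ is a minimizer of $Z\mapsto\mathbb E\operatorname{dist}(Z,X)^2$. The minimum, which is required to be finite, is $\operatorname{Var}(X)$.

We call $X$ *symmetric about* $\mu$ if $\mu X^{-1}\mu$ has the same law as $X$. This includes the symmetric densities of [1], because the reflection $X\mapsto\mu X^{-1}\mu$ preserves the invariant measure. We do not assume that a density exists.

For $A,B\in P_n$ and $w\in[0,1]$, let

$$A\,\#_w\,B=A^{1/2}(A^{-1/2}BA^{-1/2})^wA^{1/2}=A(A^{-1}B)^w. \tag{2}$$

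Given samples $X_1,X_2,\dots$, the recursive estimator is

$$M_1=X_1,\qquad M_{k+1}=M_k\,\#_{1/(k+1)}\,X_{k+1}. \tag{3}$$

The first expression in (2) shows that $(A\,\#_w\,B)^{-1}=A^{-1}\#_w\,B^{-1}$. The second shows that $\#_w$ commutes with congruences. Replacing every sample by $\mu^{-1/2}X_k\mu^{-1/2}$ therefore reduces Theorems 3 and 4 below to the case $\mu=I$. In that case $\operatorname{dist}(\mu,X)=\|\operatorname{Log}X\|$, and symmetry means that $X^{-1}$ has the law of $X$.

### 2.2 A Trace Inequality

**Theorem 1.** For all $C,X\in P_n$,

$$\langle \operatorname{Log}C,\ \operatorname{Log}X-L(C,X)\rangle\ \ge\ \|\operatorname{Log}C\|^2. \tag{4}$$

We prove an inequality for a single congruence, and then split the congruence by $C^{-1/2}$ into small equal steps.

*Proof.* For $r>0$, the function $\log r-2\frac{r-1}{r+1}$ vanishes at $1$ and has derivative $\frac{(r-1)^2}{r(r+1)^2}\ge0$. It thus has the sign of $r^2-1$, so

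$$(r^2-1)\log r\ \ge\ 2(r-1)^2. \tag{5}$$

Let $G,B\in P_n$ and $A=GBG$. Choose orthonormal eigenbases $Ae_i=a_ie_i$ and $Bf_j=b_jf_j$, and set

$$p_{ij}=f_j^tGe_i,\qquad q_{ij}=f_j^tG^{-1}e_i .$$

The identity $BG=G^{-1}A$ gives $p_{ij}=(a_i/b_j)\,q_{ij}$. Since $\sum_jp_{ij}^2=e_i^tG^2e_i$ and $\sum_ip_{ij}^2=f_j^tG^2f_j$, we have

$$\langle G^2,\operatorname{Log}A-\operatorname{Log}B\rangle=\sum_{i,j}p_{ij}^2\log\frac{a_i}{b_j}.$$

The same holds with $G^{-2}$ and $q_{ij}$ in place of $G^2$ and $p_{ij}$. Subtract the two identities and apply (5) with $r=a_i/b_j$:

$$\begin{aligned}\langle G^2-G^{-2},\operatorname{Log}A-\operatorname{Log}B\rangle&=\sum_{i,j}(p_{ij}^2-q_{ij}^2)\log\frac{a_i}{b_j}\\ &\ge2\sum_{i,j}(p_{ij}-q_{ij})^2=2\,\|G-G^{-1}\|^2 .\end{aligned} \tag{6}$$

Now take $G=C^{1/(2m)}$ for a positive integer $m$. Sum (6) over the $m$ consecutive pairs in the sequence $G^{-l}XG^{-l}$, $l=0,\dots,m$. The logarithms telescope, and multiplying by $m/2$ gives

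$$\Big\langle \tfrac m2(G^2-G^{-2}),\ \operatorname{Log}X-L(C,X)\Big\rangle\ \ge\ \|m(G-G^{-1})\|^2 .$$

As $m\to\infty$, both $\frac m2(G^2-G^{-2})$ and $m(G-G^{-1})$ tend to $\operatorname{Log}C$, as one sees on each eigenvalue of $C$. ∎

### 2.3 The Law of Large Numbers

The next statement is Theorem 2 of [1]. It now takes only the Cauchy–Schwarz inequality.

**Theorem 2.** For all $A,B\in P_n$ and $w\in[0,1]$,

$$\|\operatorname{Log}(A\,\#_w\,B)\|\ \le\ \|(1-w)\operatorname{Log}A+w\operatorname{Log}B\|. \tag{7}$$

*Proof.* Let $C=A\,\#_w\,B$ and $T=A^{-1}B$. By (2), $C^{-1}A=T^{-w}$ and $C^{-1}B=T^{1-w}$. Hence $(1-w)L(C,A)+wL(C,B)=0$ by (1). Averaging (4) over $X=A$ and $X=B$ with weights $1-w$ and $w$ gives

$$\|\operatorname{Log}C\|^2\le\langle\operatorname{Log}C,\ (1-w)\operatorname{Log}A+w\operatorname{Log}B\rangle ,$$

and Cauchy–Schwarz gives (7). ∎

We can now prove the main result of [1], which consists of its Theorems 1 and 3 and the resulting convergence.

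**Theorem 3.** Let $X_1,X_2,\dots\in P_n$ be i.i.d. and symmetric about $\mu$, with $u^2=\mathbb E\operatorname{dist}(\mu,X_1)^2<\infty$. Then, for every $k\ge1$, $\mu$ is the unique Karcher expectation of $M_k$, and

$$\operatorname{Var}(M_k)=\mathbb E\operatorname{dist}(\mu,M_k)^2\le \frac{u^2}{k}.$$

In particular, $\Pr\{\operatorname{dist}(\mu,M_k)\ge\varepsilon\}\le u^2/(k\varepsilon^2)$ for every $\varepsilon>0$.

*Proof.* Take $\mu=I$. By symmetry, $\operatorname{Log}X_1$ has the same law as its negative, so $\mathbb E\operatorname{Log}X_1=0$.

*The bound.* Put $S_k=k\operatorname{Log}M_k$. Theorem 2 with $w=1/(k+1)$ reads

$$\|S_{k+1}\|\le\|S_k+\operatorname{Log}X_{k+1}\| .$$

By induction, every $S_k$ is square integrable. The matrix $\operatorname{Log}X_{k+1}$ has mean zero and is independent of $S_k$, so

$$\mathbb E\|S_{k+1}\|^2\le\mathbb E\|S_k\|^2+u^2 .$$

Since $\mathbb E\|S_1\|^2=u^2$, we get $\mathbb E\|S_k\|^2\le ku^2$, that is, $\mathbb E\operatorname{dist}(I,M_k)^2\le u^2/k$. Markov's inequality gives the tail bound.

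*Unbiasedness.* For $X,Z\in P_n$, let $N=L(X,Z)+\operatorname{Log}X$. This vanishes only when $X^{-1/2}ZX^{-1/2}=X^{-1}$, that is, when $Z=I$. Theorem 1 for the pair $(X,Z)$ says that $\langle\operatorname{Log}X,N\rangle\le\langle\operatorname{Log}X,\operatorname{Log}Z\rangle$. Expanding $\operatorname{dist}(Z,X)^2=\|N-\operatorname{Log}X\|^2$ and dropping $\|N\|^2$ gives

$$\operatorname{dist}(Z,X)^2\ \ge\ \operatorname{dist}(I,X)^2-2\langle\operatorname{Log}X,\operatorname{Log}Z\rangle,\qquad\text{strictly if } Z\ne I. \tag{8}$$

Inverting all the samples preserves their joint law and inverts $M_k$. Hence $\mathbb E\operatorname{Log}M_k=0$. Taking expectations in (8) with $X=M_k$ gives $\mathbb E\operatorname{dist}(Z,M_k)^2>\mathbb E\operatorname{dist}(I,M_k)^2$ for every $Z\ne I$. ∎

### 2.4 Distributions without Symmetry

This subsection is not needed for the result of [1]. It shows that the same argument gives Sturm's mean square bound on $P_n$ under his hypothesis. Unbiasedness is not asserted here.

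**Theorem 4.** Let $X_1,X_2,\dots\in P_n$ be i.i.d. with Karcher expectation $\mu$ and finite variance $u^2$. Then $\mathbb E\operatorname{dist}(\mu,M_k)^2\le u^2/k$ for every $k\ge1$.

*Proof.* Take $\mu=I$, and write $X=X_1$ and $H=\mathbb E\operatorname{Log}X$. The proof of the bound in Theorem 3 used symmetry only to get $H=0$, so it suffices to prove this.

Let $Z=\operatorname{Exp}(sH)$ with $0<s\le1$. Apply (8) with $Z^{-1}$ in place of $Z$ and $Z^{-1/2}XZ^{-1/2}$ in place of $X$. By congruence invariance,

$$\|\operatorname{Log}X\|^2\ \ge\ \|L(Z,X)\|^2+2s\,\langle L(Z,X),H\rangle . \tag{9}$$

Completing the square gives $\|L(Z,X)\|\le\|\operatorname{Log}X\|+2\|H\|$, so every term in (9) is integrable. Since $I$ is a minimizer, $\mathbb E\|L(Z,X)\|^2\ge\mathbb E\|\operatorname{Log}X\|^2$. Thus (9) forces $\mathbb E\langle L(Z,X),H\rangle\le0$. As $s\to0$ we have $L(Z,X)\to\operatorname{Log}X$, and dominated convergence gives $\|H\|^2\le0$. ∎

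## 3 Comparison with Earlier Work

### 3.1 What the Proofs Require

Written out for $P_n$, Sturm's proof [3] has three stages.

1. One shows that
$$\operatorname{dist}(Z,A\,\#_w\,B)^2\le(1-w)\operatorname{dist}(Z,A)^2+w\operatorname{dist}(Z,B)^2-w(1-w)\operatorname{dist}(A,B)^2 .$$
The standard matrix proof [7, Chapter 6] computes and bounds the derivative of the matrix exponential. It integrates that bound along paths to show that $\operatorname{Exp}$ does not decrease distances. It then identifies the shortest paths and compares with a Euclidean triangle.
2. One deduces the variance inequality $\mathbb E\operatorname{dist}(Z,X)^2\ge\operatorname{dist}(Z,\mu)^2+u^2$.
3. One combines the two inequalities in an induction on $k$.

The proof in [1] cites both the inequality of stage 1 and the cosine inequality to obtain (7). It treats unbiasedness separately, through an integral for the density of $M_k$.

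The present proof needs neither stage 1 nor stage 2, nor even the triangle inequality for $\operatorname{dist}$. All of the non-commutative difficulty is met in the finite sum (6), where the scalar inequality (5) is applied term by term. The induction that remains is the usual one for a sum of independent centered vectors. The same trace inequality also gives uniqueness of the Karcher expectation and unbiasedness.

The simplification is specific to matrices. Sturm's argument applies in every Hadamard space, where stage 1 is essentially the definition. Almost sure convergence, studied in [3, 5], is not part of the theorem of [1] and is not treated here.

### 3.2 Sources of the Ideas

Geometrically, (4) says that one side of a triangle is at most the sum of the signed projections of the other two. This is standard on Hadamard manifolds [8], and it is an instance of strong monotonicity of a vector field [9].

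Inequality (4) is also a limiting case of the Hiai–Petz inequality [10] (see also [11]),

$$\operatorname{tr}\big[A(\operatorname{Log}A+\operatorname{Log}B)\big]\le\tfrac1p\operatorname{tr}\big[A\operatorname{Log}(A^{p/2}B^pA^{p/2})\big],\qquad A,B\in P_n,\ p>0,$$

with $A=C^{-1/p}$, $B=X^{1/p}$ and $p\to\infty$. We have not found the derivation through (6) in the literature, but its tools are familiar. The expansion in two eigenbases comes from the usual proof of Klein's inequality, and (5) is the inequality between the logarithmic and arithmetic means.

Bounding the distance to a center of mass by the norm of an averaged logarithm goes back to Karcher [2]. Related reductions to Euclidean averages are used for the non-recursive sample mean in [12]. Inequality (7) also follows from the log-majorization of Ando and Hiai [13]. The use of (7) in the variance induction, and the observation that symmetry passes to $M_k$, are from [1]. The limit in the proof of Theorem 4 is Minty's device [14].

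## 4 Conclusion

For i.i.d. SPD matrices of finite variance $u^2$, the recursive estimator has mean square error at most $u^2/k$. When the distribution is symmetric, it is also unbiased. We derived both facts from one trace inequality, whose proof consists of an eigenbasis expansion, a scalar inequality and a telescoping sum. The law of large numbers of [1] therefore has a complete proof within elementary linear algebra and probability.
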